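\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Asm}{Assumption}
\newtheorem{Alg}{Algorithm}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{A Short Proof of Convergence of Homotopic Policy Gradients\\
for Linear Quadratic Regulators with Nonlinear Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Chen and Agazzi: if the discount factor is raised gradually, policy gradient over a linear span of Lipschitz policies reaches the optimum of the undiscounted Linear Quadratic Regulator (LQR) from every initialization. We first apply the classical completion of squares to the difference of two trajectories. This shows, without any expansion of the cost, that the cost is star-convex on a ball around its minimizer whose radius does not depend on the discount factor. Convergence follows, together with an explicit bound on the number of discount factors required.
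\end{abstract}

\maketitle

\section{Introduction}

Policy gradient methods are usually run with nonlinear policies, whereas their theory in continuous spaces is most complete for linear ones. The LQR is a convenient place to study the difference. Over linear policies, gradient descent finds the optimal controller from any stabilizing initial gain \cite{fazel}. Chen and Agazzi \cite{CA} showed that adding a single Lipschitz feature can create suboptimal local minima. They also gave a remedy: train first with discount factor $\gamma=0$, then raise $\gamma$ in small steps, retraining after each one. Their main theorem states that this homotopy algorithm converges to the undiscounted optimum from any initial parameters.

Most of the work in \cite{CA} lies in proving convergence near each discounted optimum. This is done by expanding the closed-loop trajectory and the cost to second order, and rearranging the resulting multiple series until the Hessian can be read off. In this paper we replace that computation with a comparison of two trajectories, which takes a few lines.

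\subsection{Related Works}~\\

The algorithm, the convergence theorem and the plan of following the optimum as $\gamma$ grows are due to \cite{CA}, whose arXiv numbering we use. For linear policies, continuation in a discount or damping parameter appears in \cite{feng,lamperski,perdomo}, and \cite{perdomo} bounds the number of stages. For nonlinear policies and nearly linear dynamics, \cite{han} proves local strong convexity of the cost. That result requires features with Lipschitz gradients and bounded initial states, so it does not cover the setting of \cite{CA}.

Our tools are familiar ones. Completion of squares is classical \cite{AM}, and the resulting formula for the excess cost is a case of the performance difference lemma \cite{KL,fazel}. It is used in \cite{RU} to obtain quadratic growth for scalar ReLU policies, as we do in \eqref{eq:growth}. Lemma~\ref{lem:gain} is an incremental gain bound in the sense of Zames \cite{zames}, and Lemma~\ref{lem:lip} is a small-gain argument.

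We take the notion of star-convexity from \cite{NP}. The LQR cost does not have this property globally, even over linear policies \cite{fazel}. Closest in spirit to our argument is \cite{SBM}, on gain-scheduled linear policies. It proves a star-convexity inequality for a modified gradient, transfers it to the true gradient under an assumed bound on a covariance mismatch, and deduces gradient dominance by the Cauchy--Schwarz step that we also use. The step that we believe to be new is Proposition~\ref{prop:star}, which derives local star-convexity of the true cost, for nonlinear policies, from the gain bound.

\subsection{Contributions}~\\

We prove all the convergence results of \cite{CA} (Theorems 3.5--3.7 and Corollary 3.8 there) under the same hypotheses.
\begin{itemize}
\item The estimates all come from one identity, \eqref{eq:energy}. Applied to one trajectory it gives quadratic growth of the cost, and applied to a difference of two it gives star-convexity. We need no formula for the gradient or the Hessian (compare \cite[Lemmas C.3, C.4]{CA}), no bound on powers of the closed-loop matrix, and no perturbation theorem for Riccati equations.
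\item The same argument gives a radius of convergence independent of $\gamma$. This guarantees that the discount factors do not stall below $1$, a point left implicit in \cite{CA}, and it bounds the number of stages.
\end{itemize}

\subsection{Organization}~\\

Section~\ref{sec:prelims} recalls the LQR and the policy gradient flow. Section~\ref{sec:main} establishes star-convexity and the convergence of the algorithm, and Section~\ref{sec:discussion} discusses the scope of the argument. The estimates on the flow for a fixed discount factor are proved in Appendix~\ref{apdx}.

\section{Preliminaries and Background}\label{sec:prelims}

We write $|\cdot|$ for the Euclidean norm, and $|x|_M^2=x\tp Mx$ for a symmetric positive definite matrix $M$.

\subsection{The Linear-Quadratic Regulator}~\\

A \emph{trajectory} is a sequence of states $x_t\in\Rr^n$ and actions $u_t\in\Rr^m$ with $x_{t+1}=Ax_t+Bu_t$. For $\gamma\in[0,1]$, the cost of a policy $\pi:\Rr^n\to\Rr^m$ is
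\begin{equation}\label{eq:cost}
C_\gamma(\pi)=\E\sum_{t\ge0}\gamma^t\bigl(|x_t|_Q^2+|u_t|_R^2\bigr),
\qquad u_t=\pi(x_t),\quad x_0\sim\rho_0,
\end{equation}
with $0^0=1$. As in \cite{CA}, the pair $(A,B)$ is controllable and $Q,R$ are positive definite. We take $\E|x_0|^2<\infty$, since otherwise every policy has infinite cost.

We use one fact from control theory \cite{AM,bertsekas}: for each $\gamma\in[0,1]$ the Riccati equation
\begin{equation}\label{eq:riccati}
P=Q+\gamma A\tp PA-K\tp SK,
\qquad\text{where}\quad S=R+\gamma B\tp PB,\quad K=-\gamma S^{-1}B\tp PA,
\end{equation}
has a unique positive definite solution $P=P_\gamma$. For $\gamma>0$ this is the usual theorem for the controllable pair $(\sqrt\gamma A,\sqrt\gamma B)$, and $P_0=Q$. We omit the subscript $\gamma$ when it is fixed.

Expanding both sides and using \eqref{eq:riccati} shows that, for all $x$ and $u$,
\[
|x|_Q^2+|u|_R^2+\gamma|Ax+Bu|_P^2=|x|_P^2+|u-Kx|_S^2 .
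\]
Summing with weights $\gamma^t$ along \emph{any} trajectory, we get
\begin{equation}\label{eq:energy}
\sum_{t<T}\gamma^t\bigl(|x_t|_Q^2+|u_t|_R^2\bigr)+\gamma^T|x_T|_P^2
=|x_0|_P^2+\sum_{t<T}\gamma^t|u_t-Kx_t|_S^2 .
\end{equation}
Let $T\to\infty$. If the series on the left converges, then $\gamma^T|x_T|_P^2\to0$ because $Q$ is positive definite. If it diverges, so does the series on the right. In both cases
\begin{equation}\label{eq:excess}
\sum_{t\ge0}\gamma^t\bigl(|x_t|_Q^2+|u_t|_R^2\bigr)
=|x_0|_P^2+\sum_{t\ge0}\gamma^t|u_t-Kx_t|_S^2 .
\end{equation}
Thus $x\mapsto K_\gamma x$ is the optimal policy, the least cost from $x_0$ is $|x_0|_{P_\gamma}^2$, and the minimum of \eqref{eq:cost} is $C_\gamma^*=\E|x_0|_{P_\gamma}^2$.

\subsection{Policy Gradient Methods}\label{subsec:pg}~\\

For a parametric policy with cost $C(\theta)$, policy gradient is modeled in \cite{CA} by the equation $\dot\theta(s)=-\nabla C(\theta(s))$. We call its solutions \emph{classical flows}. With Lipschitz policies the cost need not be differentiable, so we also allow the standard generalized solutions. If $C$ is Lipschitz on an open ball, let $\partial C(\theta)$ be the convex hull of all limits of gradients $\nabla C(\theta_i)$ with $\theta_i\to\theta$ \cite[Chapter 2]{clarke}. A \emph{flow} is a locally absolutely continuous curve with
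\[
\dot\theta(s)\in-\partial C(\theta(s))\qquad\text{for almost every }s .
\]
Every classical flow is a flow, and the two notions agree when $C$ is continuously differentiable. A flow exists from each point of the ball, and it can be continued as long as it stays in a compact subset of the ball \cite[\S7]{filippov}. Our results apply to every flow, so uniqueness is not needed.

\section{Main Results}\label{sec:main}

Throughout we work under the hypotheses of \cite{CA}. The distribution $\rho_0$ has full support on $\Rr^n$, and the policies are
\[
\pi_\theta=\sum_{k=1}^d\theta_kf_k,\qquad\theta\in\Rr^d,
\]
where the features $f_k:\Rr^n\to\Rr^m$ are globally Lipschitz and satisfy two conditions.

\begin{Asm}\label{asm:indep}
If $\pi_\theta$ vanishes identically, then $\theta=0$.
\end{Asm}

\begin{Asm}\label{asm:span}
For each $\gamma\in[0,1]$ there is $\theta_\gamma^*\in\Rr^d$ with $\pi_{\theta_\gamma^*}(x)=K_\gamma x$ for all $x$.
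\end{Asm}

\subsubsection*{Notation}
We write $x_t^\theta$ for the states generated by $\pi_\theta$ from $x_0$, and $J_\gamma(\theta)=C_\gamma(\pi_\theta)-C_\gamma^*$ for the excess cost. Define the symmetric matrix $G$ by $h\tp Gh=\E|\pi_h(x_0)|_R^2$, and let $\mu$ be its least eigenvalue.

\medskip
A continuous function that vanishes $\rho_0$-almost everywhere is zero, so Assumption~\ref{asm:indep} gives $\mu>0$. Under $\pi_\theta$ we have $u_t-K_\gamma x_t=\pi_{\theta-\theta_\gamma^*}(x_t)$. Keeping only the term $t=0$ of the last series in \eqref{eq:excess}, and using $S\succeq R$, we obtain
\begin{equation}\label{eq:growth}
J_\gamma(\theta)\ge\mu\,|\theta-\theta_\gamma^*|^2 .
\end{equation}

\begin{Lemma}\label{lem:path}
The optimal cost $C_\gamma^*$ is continuous on $[0,1]$, and for $\gamma\le\gamma'$,
\[
\mu\,|\theta_{\gamma'}^*-\theta_\gamma^*|^2\le C_{\gamma'}^*-C_\gamma^* .
\]
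\end{Lemma}

\begin{proof}
The cost of every trajectory is nondecreasing in $\gamma$. Hence $J_\gamma(\theta_{\gamma'}^*)\le C_{\gamma'}^*-C_\gamma^*$, and \eqref{eq:growth} gives the inequality. For the same reason $Q=P_0\preceq P_\gamma\preceq P_1$. So if $\gamma_i\to\gamma$, the sequence $P_{\gamma_i}$ is bounded, and each of its limit points is a positive definite solution of \eqref{eq:riccati}. By uniqueness $P_{\gamma_i}\to P_\gamma$, and therefore $C_{\gamma_i}^*\to C_\gamma^*$.
\end{proof}

\begin{Rem}\label{rem:endpoint}
A trajectory of finite undiscounted cost has $x_t\to0$ and $u_t\to0$. Hence $J_1=\infty$ outside the subspace $\Theta_1=\{\theta:\pi_\theta(0)=0\}$, and at $\gamma=1$ gradients can only be taken within $\Theta_1$. We adopt this convention, and set $\Theta_\gamma=\Rr^d$ for $\gamma<1$. The subspace $\Theta_1$ contains every $\theta_\gamma^*$, and it is all of $\Rr^d$ if the features vanish at the origin. The convention plays no role for schedules that tend to $1$ from below, which we also cover.
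\end{Rem}

\subsection{Star-Convexity near the Optimal Policy}\label{subsec:star}~\\

Since the features are Lipschitz and $S_\gamma\preceq S_1$, there is $L>0$, independent of $\gamma$, such that
\begin{equation}\label{eq:L}
|\pi_h(x)-\pi_h(y)|_{S_\gamma}\le L\,|h|\,|x-y|_Q
\qquad\text{for all }h\in\Rr^d,\ x,y\in\Rr^n .
\end{equation}
It suffices that $L^2\ge\lambda_{\max}(S_1)\,\lambda_{\min}(Q)^{-1}\sum_k\operatorname{Lip}(f_k)^2$.

Fix $\gamma\in(0,1]$. For a sequence $v=(v_t)_{t\ge0}$ of random actions, put $\|v\|_T^2=\E\sum_{t<T}\gamma^t|v_t|_S^2$. We use the sequences
\[
D_\theta h=\bigl(\pi_h(x_t^\theta)\bigr)_{t\ge0},
\qquad
v_\theta=D_\theta(\theta-\theta^*).
\]
The first is linear in $h$, and $\|D_\theta h\|_T<\infty$ for finite $T$ because Lipschitz maps grow at most linearly. The second is the sequence of deviations $u_t-Kx_t$ under $\pi_\theta$, so \eqref{eq:excess} gives
\begin{equation}\label{eq:J}
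J(\theta)=\lim_{T\to\infty}\|v_\theta\|_T^2 .
\end{equation}

\begin{Lemma}\label{lem:gain}
For all $\theta,\theta',h\in\Rr^d$ and all finite $T$,
\[
\|D_\theta h-D_{\theta'}h\|_T\le L\,|h|\,\|v_\theta-v_{\theta'}\|_T .
\]
\end{Lemma}

\begin{proof}
The dynamics are linear in the pair $(x,u)$, so the difference of the trajectories of $\pi_\theta$ and $\pi_{\theta'}$ is again a trajectory. It starts at $0$, and its deviations are $v_\theta-v_{\theta'}$. Applying \eqref{eq:energy} to it and dropping nonnegative terms on the left gives
\[
\E\sum_{t<T}\gamma^t|x_t^\theta-x_t^{\theta'}|_Q^2\le\|v_\theta-v_{\theta'}\|_T^2 .
\]
Now use \eqref{eq:L}.
\end{proof}

\begin{Prop}[Star-Convexity]\label{prop:star}
If $|\Delta|\le1/L$ and $0<r<1$, then
\[
J(\theta^*+r\Delta)\le r\,J(\theta^*+\Delta).
\]
\end{Prop}

\begin{proof}
Let $v=v_{\theta^*+\Delta}$ and $w=v_{\theta^*+r\Delta}$. Then $w-rv=r\,(D_{\theta^*+r\Delta}\Delta-D_{\theta^*+\Delta}\Delta)$, so Lemma~\ref{lem:gain} gives $\|w-rv\|_T\le r\|w-v\|_T$. Expanding the squares, the cross terms cancel and
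\[
(1-r)\bigl(\|w\|_T^2-r\|v\|_T^2\bigr)
=\|w-rv\|_T^2-r\|w-v\|_T^2
\le(r^2-r)\|w-v\|_T^2\le0 .
\]
Thus $\|w\|_T^2\le r\|v\|_T^2$, and we conclude by \eqref{eq:J}.
\end{proof}

\subsection{Convergence Results}~\\

We can now analyze the algorithm of \cite{CA}.

\begin{Alg}[Homotopy]\label{alg}
The input is a vector $\hat\theta\in\Rr^d$ and a finite or infinite schedule $\gamma_0<\gamma_1<\cdots$ in $[0,1]$. At stage $j=0,1,\dots$, run a flow of $J_{\gamma_j}$ from $\hat\theta$, and replace $\hat\theta$ by the limit of that flow.
\end{Alg}

The first stage converges from everywhere, and each later stage converges from a ball of the fixed radius
\[
\delta=\frac1{2L}.
\]

\begin{Thm}[Global Convergence at $\gamma=0$]\label{thm:zero}
From every $\theta(0)\in\Rr^d$, the flow of $J_0$ converges to $\theta_0^*=0$.
\end{Thm}

This holds because $J_0$ is a positive definite quadratic form.

\begin{Thm}[Uniform Local Convergence]\label{thm:local}
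Let $\gamma\in(0,1]$, and let $\theta(0)\in\Theta_\gamma$ satisfy $|\theta(0)-\theta_\gamma^*|<\delta$.
\begin{enumerate}
\item[(i)] Flows of $J_\gamma$ from $\theta(0)$ exist for all $s\ge0$, and each of them satisfies
\[
|\theta(s)-\theta_\gamma^*|\le e^{-\mu s}\,|\theta(0)-\theta_\gamma^*| .
\]
\item[(ii)] Every classical flow satisfies $J_\gamma(\theta(s))\le e^{-\mu s/2}J_\gamma(\theta(0))$. There is $\delta_\gamma>0$ such that this holds for all flows when $|\theta(0)-\theta_\gamma^*|<\delta_\gamma$.
\end{enumerate}
\end{Thm}

The reason is that star-convexity and \eqref{eq:growth} give $\langle\nabla J,\theta-\theta^*\rangle\ge J\ge\mu|\theta-\theta^*|^2$, so the flow contracts the Euclidean distance to $\theta^*$. Both theorems are proved in Appendix~\ref{apdx}. Part (ii) is the cost estimate of \cite[Theorem 3.6]{CA}. Only part (i) is needed for the main theorem.

\begin{Thm}[Convergence of the Homotopy Algorithm]\label{thm:main}
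There is $\eta>0$ with the following property. Let the schedule start at $\gamma_0=0$, have increments at most $\eta$, and either end at $1$ or tend to $1$. Then, for all initial parameters, stage $j$ of Algorithm~\ref{alg} returns $\theta_{\gamma_j}^*$, and the algorithm converges to the undiscounted optimum $\theta_1^*$.
\end{Thm}

\begin{Cor}\label{cor:main}
There is a schedule $0=\gamma_0<\dots<\gamma_N=1$ with
\[
N=1+\Bigl\lfloor\frac{C_1^*-C_0^*}{\mu\delta^2}\Bigr\rfloor
\]
for which Algorithm~\ref{alg} returns $\theta_1^*$ from every initialization.
\end{Cor}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Suppose that $\gamma_0=0$ and that
\begin{equation}\label{eq:step}
C_{\gamma_{j+1}}^*-C_{\gamma_j}^*<\mu\delta^2\qquad\text{for all }j .
\end{equation}
Stage $0$ returns $\theta_0^*$ by Theorem~\ref{thm:zero}. By Lemma~\ref{lem:path} we have $|\theta_{\gamma_j}^*-\theta_{\gamma_{j+1}}^*|<\delta$, and $\theta_{\gamma_j}^*\in\Theta_{\gamma_{j+1}}$ by Remark~\ref{rem:endpoint}. Theorem~\ref{thm:local}(i) and induction show that stage $j$ returns $\theta_{\gamma_j}^*$. If the schedule ends at $1$, the last output is $\theta_1^*$. If it tends to $1$, the outputs tend to $\theta_1^*$ by Lemma~\ref{lem:path}.

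Since $C_\gamma^*$ is uniformly continuous on $[0,1]$, condition \eqref{eq:step} holds whenever $\eta$ is small enough. This proves the theorem. For the corollary, use the intermediate value theorem to make each of the $N$ differences in \eqref{eq:step} equal to $(C_1^*-C_0^*)/N$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

Convergence of the homotopy algorithm depends only on how the cost behaves along rays from the optimum. Two policies on such a ray can be compared directly: although the policies are nonlinear, the difference of their trajectories obeys the linear dynamics, and hence the same identity \eqref{eq:energy} as any other trajectory. No second-order information is required.

\subsubsection*{Limitations}
Like \cite{CA}, we treat exact gradients in continuous time, and we run each stage to its limit. The proof uses the positive definiteness of $Q$ and the linearity of $\pi_\theta$ in $\theta$. We do not claim that the bound on $N$ is sharp.

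\subsubsection*{Future Work}
It would be interesting to know whether Proposition~\ref{prop:star} leads to an equally short analysis with sampled gradients, or has a counterpart for networks whose hidden layers are trained.

\appendix

\section{Proofs of Convergence for a Fixed Discount Factor}\label{apdx}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
We have $K_0=0$ and $S_0=R$, so $\theta_0^*=0$ and $J_0(\theta)=\theta\tp G\theta$. The flow is $\theta(s)=e^{-2Gs}\theta(0)$, which tends to $0$ because $\mu>0$.
\end{proof}

From now on fix $\gamma\in(0,1]$, write $\Delta=\theta-\theta^*$, and let $\mathcal B=\{\theta\in\Theta_\gamma:|\Delta|<\delta\}$. The next lemma shows that the flow is well defined on $\mathcal B$, which is taken for granted in \cite{CA}.

\begin{Lemma}\label{lem:lip}
On $\mathcal B$ we have $J(\theta)=\langle H(\theta)\Delta,\Delta\rangle$, where $H(\theta)$ is symmetric and Lipschitz in $\theta$. In particular, $J$ is finite and Lipschitz on $\mathcal B$.
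\end{Lemma}

\begin{proof}
We use $\|\cdot\|_T$ also for the induced operator norm on $\Theta_\gamma$. First, $c=\sup_T\|D_{\theta^*}\|_T$ is finite. Indeed, $|\pi_h(x)|_S\le|\pi_h(0)|_S+L|h||x|_Q$, the optimal policy has finite cost, and either $\gamma<1$ or $\pi_h(0)=0$.

For $\theta,\theta'\in\mathcal B$ we have $v_\theta-v_{\theta'}=(D_\theta-D_{\theta'})\Delta+D_{\theta'}(\theta-\theta')$. Insert this in Lemma~\ref{lem:gain}. Since $L|\Delta|\le\frac12$, the first term can be absorbed on the left, which leaves
\[
\|D_\theta-D_{\theta'}\|_T\le2L\,\|D_{\theta'}\|_T\,|\theta-\theta'| .
\]
Taking $\theta'=\theta^*$ gives $\|D_\theta\|_T\le2c$ on $\mathcal B$, and so $\|D_\theta-D_{\theta'}\|_T\le4Lc\,|\theta-\theta'|$ for all $T$. Thus $D_\theta$ is bounded and Lipschitz in $\theta$, as an operator into the Hilbert space with norm $\sup_T\|\cdot\|_T$. By \eqref{eq:J} we may take $H(\theta)$ to be the composition of $D_\theta$ with its adjoint, $D_\theta^*D_\theta$.
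\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(i)]
Let $J$ be differentiable at $\theta\in\mathcal B$. Proposition~\ref{prop:star} says that $J(\theta)-J(\theta-\varepsilon\Delta)\ge\varepsilon J(\theta)$ for $0<\varepsilon<1$. Divide by $\varepsilon$, let $\varepsilon\to0$ and use \eqref{eq:growth}. For $\xi=\nabla J(\theta)$ this gives
\begin{equation}\label{eq:radial}
\langle\xi,\Delta\rangle\ge J(\theta)\ge\mu|\Delta|^2 .
\end{equation}
Since $J$ is continuous, taking limits and convex combinations extends \eqref{eq:radial} to all $\theta\in\mathcal B$ and $\xi\in\partial J(\theta)$. Hence $\frac{d}{ds}|\Delta|^2\le-2\mu|\Delta|^2$ almost everywhere along any flow in $\mathcal B$. The flow therefore stays in a compact subset of $\mathcal B$, continues for all time, and satisfies the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(ii)]
By \eqref{eq:radial} and Cauchy--Schwarz, every $\xi\in\partial J(\theta)$ satisfies
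\[
|\xi|\ge\mu|\Delta|\qquad\text{and}\qquad|\xi|^2\ge\mu J(\theta).
\]
Along a classical flow $\frac{d}{ds}J=-|\nabla J|^2\le-\mu J$, which proves the first claim.

For other flows we need a substitute for the chain rule. Let $\ell>0$ be a Lipschitz constant of $H$. Lemma~\ref{lem:lip} gives
\begin{equation}\label{eq:chain}
\bigl|J(\theta+h)-J(\theta)-2\langle H(\theta)\Delta,h\rangle\bigr|\le\ell|\Delta|^2|h|+O(|h|^2).
\end{equation}
Hence $|\xi-2H(\theta)\Delta|\le\ell|\Delta|^2$ for $\xi=\nabla J(\theta)$ where it exists, and so for all $\xi\in\partial J(\theta)$. Put $\delta_\gamma=\min\{\delta,\mu/(4\ell)\}$. If $|\Delta(0)|<\delta_\gamma$, then by part (i) we have $2\ell|\Delta|^2\le\mu|\Delta|/2\le|\xi|/2$ at all times. With $\xi=-\dot\theta(s)$, inequality \eqref{eq:chain} gives, for almost every $s$,
\[
\frac{d}{ds}J\le-2\langle H\Delta,\xi\rangle+\ell|\Delta|^2|\xi|
\le-|\xi|^2+2\ell|\Delta|^2|\xi|
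\le-\frac12|\xi|^2\le-\frac\mu2J .
\]
Since $J(\theta(s))$ is locally absolutely continuous, the second claim follows.
\end{proof}

\end{document}
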